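\documentclass{article}
\usepackage{fullpage}
\usepackage[english]{babel}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{example}{Example}
\newtheorem*{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\va}{\bs{a}}\newcommand{\vb}{\bs{b}}\newcommand{\vf}{\bs{f}}
\newcommand{\vg}{\bs{g}}\newcommand{\vp}{\bs{p}}\newcommand{\vq}{\bs{q}}
\newcommand{\vu}{\bs{u}}\newcommand{\vv}{\bs{v}}\newcommand{\vx}{\bs{x}}
\newcommand{\vy}{\bs{y}}\newcommand{\vz}{\bs{z}}
\newcommand{\mW}{\bs{W}}\newcommand{\mI}{\bs{I}}\newcommand{\mR}{\bs{R}}
\newcommand{\mS}{\bs{S}}\newcommand{\mF}{\bs{F}}\newcommand{\mL}{\bs{\Lambda}}
\newcommand{\mxi}{\bs{\xi}}\newcommand{\mX}{\bs{\Xi}}\newcommand{\mG}{\bs{\Gamma}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cH}{\mathcal{H}}

\title{Associative memory and non-monotone neurons:\\ the sharp threshold for an energy without flat directions}
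\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In ``Associative memory and dead neurons,'' Vladimir Fanaskov and Ivan Oseledets constructed energy functions that have no flat directions at dead neurons and tolerate non-monotone activations. To do so they changed the dynamics, which can change the stored memories. We determine when no change is needed. Suppose the symmetric weight matrix has spectrum in $[-w_-,w_+]$ and the slopes of the activation function lie in $[-\mu,\ell]$. The answer depends only on $\kappa=w_+w_-\mu\ell$: (i) for $\kappa<1$ the original dynamics has a differentiable, strictly decreasing energy whose critical points are exactly the steady states, (ii) for $\kappa=1$ bounded trajectories still approach the set of steady states, (iii) every weight matrix with $\kappa>1$ oscillates for some admissible activation. We prove (i) for the more general two-layer model of Krotov and Hopfield, with arbitrary time constants and two non-convex Lagrange functions. There the condition is $\|\mxi\|^4\mu_1\ell_1\mu_2\ell_2<1$, and the constant is again optimal. For dense networks with the fixed activation GELU or SiLU, the largest weight norm that excludes oscillations is approximately $2.62$ or $3.02$, respectively.
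\end{abstract}

\section{Introduction}
\label{section:introduction}
An associative memory stores patterns as stable steady states of a dynamical system and recalls them by relaxation. The usual reason why relaxation succeeds is an energy function. Cohen and Grossberg \cite{cohen} and Hopfield \cite{hopfield} found one for symmetric weights and increasing activations. Krotov and Hopfield \cite{kh} and Krotov \cite{krotov} extended it to activations that are gradients of convex Lagrange functions.

This energy has two limitations, both still present in the recent account \cite{montanari}. It needs monotone activations, which excludes GELU and SiLU. It also has critical points that are not steady states. Fanaskov and Oseledets \cite{fo} showed that it is constant on unbounded regions whenever neurons die.

Their main result \cite[Proposition 5]{fo} addresses both limitations. They multiply the vector field by a matrix $\mR$, introduce a family of energies without flat directions, and prove that each of these is non-increasing for a suitable orthogonal, state-dependent $\mR$. They also give a sufficient condition for the stability of a steady state. An invertible $\mR$ preserves steady states, but it need not preserve their stability, so the new system is a different memory. One would like to have such an energy with $\mR=\mI$.

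Several partial answers are known for unmodified dynamics. For positive definite weights one of the energies of \cite[Example 5]{fo} works with $\mR=\mI$. The closest result to ours comes from optimization: the Lyapunov function of Chen, Liu, Liang and Liu \cite{lion} for the Lion optimizer applies to two layers coupled by the identity matrix when one of the two Lagrange functions is convex. It is built from a convex conjugate and can be infinite when the activation saturates. Frequency-domain criteria \cite{danciu} give sufficient conditions for networks with slope-restricted activations and several steady states. Contraction and diagonal stability criteria \cite{centorrino}, \cite{gokhale}, \cite{retnaraj} force the steady state to be unique. To our knowledge, the boundary of the convergent regime has not been identified before.

Our contribution is as follows.
\begin{enumerate}
\item In Section~\ref{section:strict} we show how $\mR$ can alter the memories, and we define a \emph{strict energy} by a single inequality.
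\item In Section~\ref{section:consequences} we check that a strict energy grows quadratically along dead directions and gives necessary and sufficient conditions for stability (Proposition~\ref{prop:consequences}).
\item Section~\ref{section:existence} contains the main result.
\begin{enumerate}
\item The unmodified two-layer and dense models have a strict energy whenever a single number $\kappa$ is less than $1$ (Proposition~\ref{prop:main}). The activations need not be monotone or differentiable.
\item For the dense model, an explicit member of the family of \cite{fo} is a Lyapunov function with $\mR=\mI$ for all $\kappa\leq1$ (Proposition~\ref{prop:closed}).
\end{enumerate}
\item In Section~\ref{section:sharp} we prove that the threshold is sharp for each dense weight matrix, for each pair of time constants, and for each fixed activation such as GELU or SiLU (Proposition~\ref{prop:sharp}).
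\end{enumerate}

\section{Strict energy}
\label{section:strict}
All norms are Euclidean or spectral. The dense model \cite{krotov}, \cite{fo} has symmetric weights $\mW$, a Lagrange function $L$ and the activation $\vg=\nabla L$. Its dynamics and standard energy are
\begin{align}
&\dot{\vy}=\mW\vg(\vy)-\vy+\vb,\label{eq:dense}\\
&E(\vy)=(\vy-\vb)^\top\vg(\vy)-L(\vy)-\tfrac12\vg(\vy)^\top\mW\vg(\vy).\label{eq:E}
\end{align}
The modified system of \cite{fo} is
\begin{equation}
\dot{\vu}=\mR(\vu)\left(\vg(\mW\vu+\vb)-\vu\right).\label{eq:modified}
\end{equation}
For $\mR=\mI$ the map $\vy=\mW\vu+\vb$ sends its trajectories to trajectories of (\ref{eq:dense}). Other choices of $\mR$ behave quite differently.

\begin{example}[modification changes memories]
\label{ex:R}
Let $L$ be smooth with Hessian $\mL$. The first choice in \cite[Example 5]{fo} is $\mR=\mW$, for which the Jacobian of (\ref{eq:modified}) is the symmetric matrix $\mW\mL\mW-\mW$. If $L$ is convex and $\mW$ has a negative eigenvalue, this Jacobian has a positive eigenvalue everywhere, so no steady state is stable. This applies to every nonzero $\mW$ with zero diagonal. The first choice in \cite[Example 6]{fo} is $\mR=\mI-\mW\mL$. It gives the gradient flow of $\frac12\|\vg(\mW\vu+\vb)-\vu\|^2$, so every isolated steady state of the original system becomes stable, including the saddles.
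\end{example}

We keep the dynamics unchanged and work with the two-layer model of \cite{kh}:
\begin{equation}
\tau_1\dot{\vy}_1=\mxi^\top\vg_2(\vy_2)-\vy_1+\vb_1,\qquad
\tau_2\dot{\vy}_2=\mxi\,\vg_1(\vy_1)-\vy_2+\vb_2.\label{eq:two}
\end{equation}
Here $\mxi$ is any rectangular matrix, $\vg_j=\nabla L_j$, and $\tau_1,\tau_2\geq0$ are not both zero. If $\tau_j=0$, the $j$-th equation defines $\vy_j$, and the state $\vy$ consists of the other layer alone.

This model contains the previous ones. Take
\begin{equation}
\mxi=\mI,\quad L_1(\vy_1)=\tfrac12\vy_1^\top\mW\vy_1,\quad L_2=L,\quad \vb_1=0,\quad\vb_2=\vb.\label{eq:reduction}
\end{equation}
Then $(\tau_1,\tau_2)=(0,1)$ gives (\ref{eq:dense}), and $(\tau_1,\tau_2)=(1,0)$ gives (\ref{eq:modified}) with $\mR=\mI$.

\begin{definition}[slope bounds]
For $\mu,\ell\geq0$, the class $\cS(\mu,\ell)$ consists of the $C^1$ functions $L$ such that $L(\vy)+\frac\mu2\|\vy\|^2$ and $\frac\ell2\|\vy\|^2-L(\vy)$ are convex.
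\end{definition}
For $C^2$ functions this means $-\mu\mI\leq\mL\leq\ell\mI$. The activation may have corners, like ReLU, or couple the neurons, like softmax. Co-coercivity of the gradient of a smooth convex function \cite[Theorem 2.1.5]{nesterov}, applied to $L+\frac\mu2\|\cdot\|^2$, shows that $\vg$ is Lipschitz and that the increments between any two points satisfy
\begin{equation}
(\ell\,\Delta\vy-\Delta\vg)^\top(\Delta\vg+\mu\,\Delta\vy)\geq0.\label{eq:slope}
\end{equation}

For $L_j\in\cS(\mu_j,\ell_j)$ we put
\begin{equation}
\kappa=\|\mxi\|^4\mu_1\ell_1\mu_2\ell_2.\label{eq:kappa}
\end{equation}
The quadratic function in (\ref{eq:reduction}) belongs to $\cS(w_-,w_+)$ with $w_+=\max(\lambda_{\max}(\mW),0)$ and $w_-=\max(-\lambda_{\min}(\mW),0)$. So for the dense model with $L\in\cS(\mu,\ell)$,
\begin{equation}
\kappa=w_+w_-\mu\ell.\label{eq:kappa dense}
\end{equation}

\begin{definition}[strict energy]
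Let $\mF$ be a Lipschitz vector field. A function $H$ with Lipschitz gradient is a strict energy for $\dot{\vy}=\mF(\vy)$ if, for some $\delta>0$ and all $\vy$,
\begin{equation}
\nabla H(\vy)^\top\mF(\vy)\leq-\delta\left(\|\mF(\vy)\|^2+\|\nabla H(\vy)\|^2\right).\label{eq:strict}
\end{equation}
\end{definition}
This is a global form of the angle and comparability conditions used for gradient-like systems \cite{barta}. Energy (\ref{eq:E}) only satisfies $\dot E=-\dot{\vy}^\top\mL\dot{\vy}$. This derivative ignores the motion of dead neurons, and it can be positive when $L$ is not convex.

\section{Consequences of strict energy}
\label{section:consequences}
Following \cite{fo}, call $\vv\neq0$ a dead direction at $\vy$ if $\vg(\vy+t\vv)=\vg(\vy)$ for all $t\geq0$. Energy (\ref{eq:E}) is constant on this ray \cite[Proposition 1]{fo}. Only the leak term of the vector field changes along it, so
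\begin{equation}
\mF(\vy+t\vv)=\mF(\vy)-t\vv/\tau,\qquad t\geq0,\label{eq:dead}
\end{equation}
with $\tau=1$ in the dense model. The same holds with $\tau=\tau_j$ for a dead direction of a layer of (\ref{eq:two}) with $\tau_j>0$.

A strict energy is never flat on such a ray. It also determines stability without the projector on the range of $\mL$ that (\ref{eq:E}) requires \cite[Proposition 4]{fo}. Call a function \emph{tame} if it is real analytic or definable in an o-minimal structure, for example semialgebraic.

\begin{proposition}
\label{prop:consequences}
A strict energy $H$ has the following properties.
\begin{enumerate}
\item Its critical points are exactly the steady states, and it decreases strictly along all other trajectories. Every bounded trajectory approaches the set of steady states.
\item On a ray (\ref{eq:dead}), $H(\vy+t\vv)\geq\frac{\delta}{2\tau}\|\vv\|^2t^2-O(t)$ as $t\to\infty$.
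\item A steady state is asymptotically stable if and only if it is isolated and is a local minimum of $H$.
\item If $H$ is tame, every bounded trajectory has finite length and converges to one steady state. In this case a steady state, isolated or not, is stable if and only if it is a local minimum of $H$.
\end{enumerate}

Proof: Appendix~\ref{appendix:consequences}.
\end{proposition}
These deductions are standard. The last one follows \L ojasiewicz \cite{loj} and Absil and Kurdyka \cite{absil}; see \cite{forti} for the use of this method in neural networks. The difficulty lies in finding $H$.

\section{Associative memories with strict energy}
\label{section:existence}
Our idea is to attach to the network a low-pass copy $\vq$ of its activations, $c\dot{\vq}=\vg-\vq$. The copy does not act on the network. Combining such a filter with convexity goes back to Zames and Falb \cite{zames}. We choose $c$ from the slopes and time constants so that the contributions of the two layers that have no definite sign cancel. The enlarged system then has a strict energy, which turns out to be strongly convex in $\vq$. Minimizing over $\vq$ removes the copy.

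\begin{proposition}[main result]
\label{prop:main}
Let $L_j\in\cS(\mu_j,\ell_j)$ and $\|\mxi\|^4\mu_1\ell_1\mu_2\ell_2<1$. Then system (\ref{eq:two}) has a strict energy for all biases and all time constants. If $L_1$ and $L_2$ are both analytic, or both definable in one o-minimal structure, so is the energy.

In particular, if $L\in\cS(\mu,\ell)$ and $w_+w_-\mu\ell<1$, then (\ref{eq:dense}) and (\ref{eq:modified}) with $\mR=\mI$ have strict energies, which are tame when $L$ is tame.

Proof: Appendix~\ref{appendix:main}.
\end{proposition}

The energy is $H(\vy)=\min_{\vq}\cH(\vy,\vq)$, with $\cH$ given by (\ref{eq:extended}). It is finite and continuously differentiable on the whole state space, even for ReLU.

For the dense model there is also a Lyapunov function in closed form. It is only as smooth as $\vg$, but it reaches $\kappa=1$. It adds to $E$ a quadratic form in the vector field, a device due to Brayton and Moser \cite{brayton} and also used in \cite{fo}. The slope bounds enter its analysis as they do in Popov-type criteria \cite{danciu}.

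\begin{proposition}
\label{prop:closed}
Let $L\in\cS(\mu,\ell)$, let $w_+,w_->0$ be any numbers with $-w_-\mI\leq\mW\leq w_+\mI$, and put $\kappa=w_+w_-\mu\ell$. With $\mF(\vy)=\mW\vg(\vy)-\vy+\vb$, define
\begin{equation}
\begin{split}
&H_0=\alpha E+\tfrac12\mF^\top\mS\mF,\qquad\alpha=w_+w_-(\ell-\mu)+w_+-w_-,\\
&\mS=(w_++w_-)^2\left(2w_+w_-\mI+(w_+-w_-)\mW\right)^{-1}.
\end{split}\label{eq:closed}
\end{equation}
\begin{enumerate}
\item The matrix $\mS$ is positive definite, so $H_0$ is a strictly convex quadratic function on every dead ray.
\item On every trajectory of (\ref{eq:dense}), for almost all $t$,
\begin{equation}
\dot H_0\leq-(1-\kappa)\|\dot{\vy}\|^2-\frac{\min(w_+,w_-)}{\max(w_+,w_-)}\|\ddot{\vy}\|^2.\label{eq:closed decay}
\end{equation}
\item If $\kappa\leq1$, every bounded trajectory of (\ref{eq:dense}), and of (\ref{eq:modified}) with $\mR=\mI$, approaches the set of steady states.
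\end{enumerate}

Proof: Appendix~\ref{appendix:closed}.
\end{proposition}
In the notation of \cite[Proposition 5]{fo}, $H_0(\mW\vu+\vb)=\alpha E_1(\vu)+E_3(\vu;\mW\mS\mW)$. Their family therefore contains a Lyapunov function for $\mR=\mI$ throughout the range $\kappa\leq1$.

\begin{example}[$\kappa=0$]
ReLU, sigmoid and softmax have $\mu=0$. The three networks with flat energy in \cite[Examples 2--4]{fo} thus have tame strict energies for all symmetric weights. In (\ref{eq:two}) it is enough that one layer has $\mu_j=0$. A multilayer perceptron with symmetric feedback \cite[Example 1]{fo} takes the form (\ref{eq:two}) when odd and even layers are grouped. If its activations are Lipschitz and those of the odd layers are monotone, it has a strict energy for all weights.
\end{example}

\begin{example}[GELU and SiLU]
\label{ex:gelu}
Both activations are analytic and have $\ell=1+\mu$, with $\mu\approx0.1289$ for GELU and $\mu\approx0.0998$ for SiLU. The dense model has a tame strict energy when $\sqrt{w_+w_-}<1/\sqrt{\mu\ell}$. This bound is about $2.62$ for GELU and $3.02$ for SiLU. For comparison, the condition $\|\mW\|<1/\ell$, which makes $\mR$ invertible in \cite[Example 6]{fo}, allows norms up to about $0.89$ and $0.91$, and it leaves one steady state by Banach's theorem.

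Our range contains networks with many memories. Let $\mW$ be block diagonal with $N/2$ blocks $\left(\begin{smallmatrix}0&-2\\-2&0\end{smallmatrix}\right)$, and let every bias equal a large number $B$. With ReLU, each block has steady states $(B,-B)$ and $(-B,B)$, at which both eigenvalues of the Jacobian equal $-1$. GELU and SiLU approach ReLU, together with their derivatives, at $\pm\infty$, so these stable states persist. The network has $\|\mW\|=2$ and at least $2^{N/2}$ memories.
\end{example}

\section{Associative memories that oscillate}
\label{section:sharp}
A non-constant periodic trajectory rules out every function that decreases strictly away from steady states. Such trajectories appear as soon as the threshold is crossed.

\begin{proposition}
\label{prop:sharp}
The threshold $\kappa=1$ is sharp in three ways.
\begin{enumerate}
\item Let $\mW$ be any symmetric matrix with extreme eigenvalues $w_+>0>-w_-$, and let $w_+w_-\mu\ell>1$. For some quadratic $L\in\cS(\mu,\ell)$ and $\vb=0$, both (\ref{eq:dense}) and (\ref{eq:modified}) with $\mR=\mI$ have a non-constant periodic trajectory.
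\item Let the two largest singular values of $\mxi$ satisfy $s_1^2s_2^2\mu_1\ell_1\mu_2\ell_2>1$. For any time constants there are quadratic $L_j\in\cS(\mu_j,\ell_j)$ such that (\ref{eq:two}) with zero biases has a non-constant periodic trajectory. When $s_1=s_2$, the hypothesis is $\kappa>1$.
\item Let $\sigma:\mathbb R\to\mathbb R$ be any $C^1$ function whose derivative attains a maximum $\ell>0$ and a minimum $-\mu<0$, and let $\vg$ apply $\sigma$ to each neuron. For every $w>1/\sqrt{\mu\ell}$ there are a symmetric $2\times2$ matrix with eigenvalues $\pm w$ and a bias such that all trajectories of (\ref{eq:dense}) from a nonempty open set approach non-constant periodic orbits.
\end{enumerate}

Proof: Appendix~\ref{appendix:sharp}.
\end{proposition}

Proposition~\ref{prop:closed} and the first point give an exact criterion. \emph{For a given symmetric $\mW$, the bounded trajectories of (\ref{eq:dense}) approach the set of steady states for all $L\in\cS(\mu,\ell)$ and all $\vb$ if and only if $w_+w_-\mu\ell\leq1$.} If $w_+$ or $w_-$ is zero, replace it by a small positive number in Proposition~\ref{prop:closed}.

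The third point shows that the bounds of Example~\ref{ex:gelu} are optimal for GELU and SiLU themselves. Of course, a particular network with $\kappa>1$ may still converge.

\section{Conclusions}
\label{section:conclusion}
We asked when an energy without flat directions exists for the original memory. Dead neurons are no obstruction: with symmetric weights and Lipschitz monotone activations, the models above always have a strict energy. The obstruction is oscillation. It requires slopes of both signs in both layers, and the number $\kappa$ measures how large they must be.

For the dense model with symmetric weights the convergence criterion is complete. For two nonlinear layers the constant is optimal, but we have not settled the case $\kappa=1$, nor found the threshold for an individual matrix with $s_2<s_1$. We also do not treat non-symmetric weights, for which \cite{fo} give energies of modified systems.

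\appendix

\section{Proof of Proposition~\ref{prop:consequences}: strict energy determines stability}
\label{appendix:consequences}
\begin{enumerate}
\item Inequality (\ref{eq:strict}) and Cauchy--Schwarz give $\delta\|\mF\|\leq\|\nabla H\|\leq\delta^{-1}\|\mF\|$. By uniqueness of solutions, a non-constant trajectory never meets a steady state, so $\dot H<0$ on it. On a bounded trajectory $H$ is bounded, hence $\int_0^\infty\|\dot{\vy}\|^2dt<\infty$. Since $\dot{\vy}=\mF(\vy)$ is uniformly continuous in $t$, it tends to zero. Thus every accumulation point is a steady state.

\item Write $\mF_0=\mF(\vy)$, and evaluate $\mF$ and $\nabla H$ at $\vy+t\vv$. By (\ref{eq:dead}) and (\ref{eq:strict}),
\begin{equation*}
\frac t\tau\frac{d}{dt}H(\vy+t\vv)=\nabla H^\top(\mF_0-\mF)\geq\delta\|\mF\|^2+\delta\|\nabla H\|^2-\|\nabla H\|\|\mF_0\|\geq\delta\|\mF\|^2-\frac{\|\mF_0\|^2}{4\delta}.
\end{equation*}
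So the derivative is at least $\delta\|\vv\|^2t/\tau-O(1)$ for $t\geq1$. Integration gives the claim.

\item If $\vy^\star$ is asymptotically stable, every other nearby point flows to $\vy^\star$. Such a point is not steady and has larger energy. Conversely, let $\vy^\star$ be an isolated steady state and a local minimum. The minimum is strict, since a nearby point with the same energy would be a local minimum, hence steady. Also $\dot H<0$ in a punctured neighborhood, so Lyapunov's theorem applies.

\item We use the Kurdyka--\L ojasiewicz inequality \cite{loj}, \cite{kurdyka}. For a tame $C^1$ function $H$ and a point $\vy^\star$ with $H^\star=H(\vy^\star)$, there are an open ball $U$ centered at $\vy^\star$ and a function $\varphi\in C[0,\epsilon)\cap C^1(0,\epsilon)$, with $\varphi(0)=0$ and $\varphi'>0$, such that
\begin{equation}
\varphi'(|H(\vy)-H^\star|)\,\|\nabla H(\vy)\|\geq1\quad\text{for }\vy\in U,\ H(\vy)\neq H^\star.\label{eq:KL}
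\end{equation}
Consider a non-constant trajectory that starts at $\vy_0\in U$ and satisfies $H\geq H^\star$ while it stays in $U$. Since $H$ decreases strictly, $H>H^\star$ there. From (\ref{eq:strict}) we have $-\dot H\geq2\delta\|\nabla H\|\|\dot{\vy}\|$, so $-\frac d{dt}\varphi(H-H^\star)\geq2\delta\|\dot{\vy}\|$. The length traveled before leaving $U$ is therefore at most $\varphi(H(\vy_0)-H^\star)/(2\delta)$, which tends to zero as $\vy_0\to\vy^\star$. For $\vy_0$ close to $\vy^\star$ the trajectory never leaves $U$, and this bounds its whole length.

If $\vy^\star$ is an accumulation point of a bounded trajectory, then $H\geq H^\star$ along the trajectory, and we obtain finite length and convergence. If $\vy^\star$ is a local minimum, shrink $U$ so that $H\geq H^\star$ on it, and we obtain stability.

Finally, suppose $\vy^\star$ is stable but is not a local minimum. Then some trajectory with $H(\vy_0)<H^\star$ stays in a compact subset of $U$. It accumulates at a critical point in $U$ with $H<H^\star$, contradicting (\ref{eq:KL}).\qed
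\end{enumerate}

\section{Proof of Proposition~\ref{prop:main}: strict energy below the threshold}
\label{appendix:main}

\paragraph{Normalization.} An invertible affine change of the state preserves the existence of a strict energy. Shifting $\vy_j$ by $\vb_j$, we may assume $\vb_j=0$.

Choose $s>\|\mxi\|$ and strictly increase all four slope bounds, keeping $s^4\mu_1\ell_1\mu_2\ell_2<1$. Replacing $\mxi$ by $\mxi/s$ and $L_j$ by $sL_j$ leaves the system unchanged and multiplies the bounds by $s$. With
\begin{equation*}
k_j=\mu_j\ell_j,\qquad d_j=\ell_j-\mu_j,
\end{equation*}
we now have $\|\mxi\|\leq1$ and $k_1k_2<1$. For $\gamma>0$, the variables $(\gamma\vy_1,\vy_2)$ satisfy (\ref{eq:two}) with the same $\mxi$ and with Lagrange functions $\gamma L_1(\cdot/\gamma)$ and $\gamma L_2$. This replaces $(k_1,k_2)$ by $(k_1/\gamma^2,\gamma^2k_2)$. So we may assume $k_1,k_2<1$.

Define
\begin{equation*}
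\beta=\frac{d_1+d_2}{\tau_1+\tau_2},\qquad c=\frac{d_1\tau_2-d_2\tau_1}{d_1+d_2}.
\end{equation*}
Further small increases of the slope bounds keep $k_j<1$ and move $(d_1,d_2)$ over an open set. Since $\tau_1+\tau_2>0$, $c$ is a non-constant rational function of $(d_1,d_2)$. We may therefore assume that $c$ is finite and $|c|\notin\{0,\tau_1,\tau_2\}$. Exchanging the layers changes the sign of $c$, so we may assume $c>0$. By substitution,
\begin{equation}
d_1=\beta(\tau_1+c),\qquad d_2=\beta(\tau_2-c).\label{eq:d}
\end{equation}

\paragraph{Two convex functions.} Fix a layer and drop its index. Because the bounds were strictly increased, $A=\frac\ell2\|\cdot\|^2-L$ and $B=L+\frac\mu2\|\cdot\|^2$ are strongly convex. Their gradients $\ell\vy-\vg(\vy)$ and $\vg(\vy)+\mu\vy$ are thus bijections. The convex conjugates $A^*$, $B^*$ are finite, and their gradients are the inverse maps, which are Lipschitz. Put
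\begin{equation*}
\phi=(\ell+\mu)A^*-\tfrac12\|\cdot\|^2,\qquad\psi=(\ell+\mu)B^*-\tfrac12\|\cdot\|^2.
\end{equation*}
Then
\begin{equation*}
\nabla\phi(\ell\vy-\vg(\vy))=\vg(\vy)+\mu\vy,\qquad\nabla\psi(\vg(\vy)+\mu\vy)=\ell\vy-\vg(\vy).
\end{equation*}
By (\ref{eq:slope}) both gradients are monotone, so $\phi$ and $\psi$ are convex. We average them with opposite weights in the two layers:
\begin{equation*}
\Psi_1(\vz,\vq)=\frac{\mu_1\phi_1(\ell_1\vz-\vq)+\ell_1\psi_1(\vq+\mu_1\vz)}{\ell_1+\mu_1},\qquad
\Psi_2(\vz,\vq)=\frac{\ell_2\phi_2(\ell_2\vz-\vq)+\mu_2\psi_2(\vq+\mu_2\vz)}{\ell_2+\mu_2}.
\end{equation*}
These functions are jointly convex and have Lipschitz gradients. Writing $\vg_j=\vg_j(\vy_j)$, the chain rule gives
\begin{equation}
\nabla\Psi_1(\vy_1,\vg_1)=(k_1\vy_1,\ d_1\vy_1-\vg_1),\qquad
\nabla\Psi_2(\vy_2,\vg_2)=(k_2\vy_2+d_2\vg_2,\ -\vg_2).\label{eq:graph}
\end{equation}

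\paragraph{The enlarged system.} Let $\mX=\left(\begin{smallmatrix}0&\mxi^\top\\\mxi&0\end{smallmatrix}\right)$, so $\|\mX\|\leq1$. Let $\vg=(\vg_1,\vg_2)$ and $\vf_j=(\mX\vg)_j-\vy_j$. Then $\vf_j=\tau_j\dot{\vy}_j$ if $\tau_j>0$, and $\vf_j=0$ if $\tau_j=0$. Adjoin the variable $\vq=(\vq_1,\vq_2)$ with
\begin{equation*}
c\dot{\vq}=\vg-\vq.
\end{equation*}
The enlarged state is $\vx=(\vy,\vq)$, and a dot denotes the derivative along the enlarged vector field. Define
\begin{equation*}
\vz_j=\frac{c(\mX\vq)_j-\tau_j\vy_j}{c-\tau_j},\qquad\va_j=\frac{\vy_j-(\mX\vq)_j}{c-\tau_j}.
\end{equation*}
The following identities are immediate, also when $\tau_j=0$:
\begin{equation}
\dot{\vz}_j=\va_j,\qquad\vy_j-\vz_j=c\va_j,\qquad\vz_j+\tau_j\va_j=(\mX\vq)_j,\qquad\vf_j=c(\mX\dot{\vq})_j-(c-\tau_j)\va_j.\label{eq:identities}
\end{equation}
Differentiating the third one gives
\begin{equation}
\frac d{dt}\left(\tau_j\|\va_j\|^2\right)=2\va_j^\top\left((\mX\dot{\vq})_j-\va_j\right),\label{eq:kinetic}
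\end{equation}
where both sides vanish if $\tau_j=0$. The energy of the enlarged system is
\begin{equation}
\begin{split}
\cH(\vy,\vq)={}&\sum_{j=1}^2\left(\Psi_j(\vz_j,\vq_j)+\frac12\|\vq_j\|^2-\frac{k_j}2\|\vz_j\|^2+c\tau_j\|\va_j\|^2\right)\\
&+\beta\tau_1\left(L_1(\vy_1)-\vy_1^\top\vq_1\right)-\beta\tau_2L_2(\vy_2).
\end{split}\label{eq:extended}
\end{equation}
If $\tau_j=0$, this expression does not involve $\vy_j$. In all cases it is a function of $\vx$ with Lipschitz gradient.

\paragraph{Dissipation.} Let $\bs M_j$ be the linear map $\vx\mapsto(\vz_j,\vq_j)$, and define $\mG$ by
\begin{equation*}
\nabla\cH=\mG+\sum_{j}\bs M_j^\top\left(\nabla\Psi_j(\vz_j,\vq_j)-\nabla\Psi_j(\vy_j,\vg_j)\right).
\end{equation*}
In other words, $\mG$ is the gradient of $\cH$ with each $\nabla\Psi_j$ replaced by its value (\ref{eq:graph}). We have $(\vy_j,\vg_j)-(\vz_j,\vq_j)=c\bs M_j\dot{\vx}$. Since $\nabla\Psi_j$ is monotone and Lipschitz,
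\begin{equation}
\nabla\cH^\top\dot{\vx}\leq\mG^\top\dot{\vx},\qquad\|\nabla\cH-\mG\|\leq C\|\dot{\vx}\|.\label{eq:compare}
\end{equation}
Here and below $C$ denotes constants independent of $\vx$. Using (\ref{eq:graph}), (\ref{eq:kinetic}), $\vy_j-\vz_j=c\va_j$ and $\vg_j-\vq_j=c\dot{\vq}_j$, we find
\begin{equation*}
\mG^\top\dot{\vx}=c\sum_j\left((k_j-2)\|\va_j\|^2+2\va_j^\top(\mX\dot{\vq})_j-\|\dot{\vq}_j\|^2\right)+T_1+T_2,
\end{equation*}
where
\begin{equation*}
T_1=(d_1-\beta\tau_1)\vy_1^\top\dot{\vq}_1+\beta(\vg_1-\vq_1)^\top\vf_1,\qquad T_2=\vg_2^\top(d_2\va_2-\beta\vf_2).
\end{equation*}
By (\ref{eq:d}) these two terms cancel:
\begin{align*}
T_1&=\beta c\,\dot{\vq}_1^\top(\vy_1+\vf_1)=\beta c\,\dot{\vq}_1^\top\mxi^\top\vg_2,\\
T_2&=\beta\,\vg_2^\top\left((\mxi\vq_1-\vy_2)-(\mxi\vg_1-\vy_2)\right)=-\beta c\,\vg_2^\top\mxi\dot{\vq}_1.
\end{align*}
With $k=\max(k_1,k_2)<1$ and $\va=(\va_1,\va_2)$, the bound $\|\mX\|\leq1$ now yields
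\begin{equation}
\mG^\top\dot{\vx}\leq-c\left((1-k)\|\va\|^2+(\|\va\|-\|\dot{\vq}\|)^2\right)\leq-\delta_1\|\dot{\vx}\|^2\label{eq:dissipation}
\end{equation}
for some $\delta_1>0$. The last step uses $\|\dot{\vx}\|\leq C(\|\va\|+\|\dot{\vq}\|)$, which follows from the fourth identity in (\ref{eq:identities}).

\paragraph{Bound on the gradient.} Once the right-hand sides of (\ref{eq:graph}) are inserted in $\mG$, the derivation of (\ref{eq:dissipation}) is algebraic and does not use the relation $\vg_j=\vg_j(\vy_j)$. It remains valid when $\vg$ is a free vector, with $\vy_j=(\mX\vg)_j$ if $\tau_j=0$. Then $\mG$ and $\bs G=\dot{\vx}$ are linear functions of $\vp=(\vx,\vg)$, and $\mG(\vp)^\top\bs G(\vp)\leq0$ for all $\vp$. The map $\bs G$ is onto, because $\bs G(\vx,0)$ has components $-\vy_j/\tau_j$ (for $\tau_j>0$) and $-\vq/c$.

If $\bs G(\vp_0)=0$, then $(\mG(\vp)+t\mG(\vp_0))^\top\bs G(\vp)\leq0$ for all $\vp$ and all real $t$. This forces $\mG(\vp_0)=0$. So $\mG$ vanishes on the kernel of $\bs G$, and hence $\|\mG\|\leq C\|\dot{\vx}\|$. By (\ref{eq:compare}), $\|\nabla\cH\|\leq C\|\dot{\vx}\|$. Together with (\ref{eq:compare}) and (\ref{eq:dissipation}), this gives $\delta>0$ such that, at every $\vx$,
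\begin{equation}
\nabla\cH^\top\dot{\vx}\leq-\delta\left(\|\dot{\vx}\|^2+\|\nabla\cH\|^2\right).\label{eq:extended strict}
\end{equation}

\paragraph{Removing the copy.} Fix $\vy$. The terms $\Psi_j(\vz_j,\vq_j)$ are convex in $\vq$, since $\vz_j$ is affine in $\vq$. The rest of (\ref{eq:extended}) is a quadratic polynomial in $\vq$ with leading part
\begin{equation*}
\frac12\|\vq\|^2+\frac12\sum_j\rho_j\|(\mX\vq)_j\|^2,\qquad\rho_j=\frac{2c\tau_j-k_jc^2}{(c-\tau_j)^2}=-1+\frac{\tau_j^2+(1-k_j)c^2}{(c-\tau_j)^2}>-1.
\end{equation*}
This form is positive definite because $\|\mX\|\leq1$. Thus $\cH$ is strongly convex in $\vq$, uniformly in $\vy$, and has a unique minimizer $\vq^\star(\vy)$. Since $\nabla\cH$ is Lipschitz, so is $\vq^\star$.

Put $H(\vy)=\cH(\vy,\vq^\star(\vy))$. The inequalities
\begin{equation*}
\cH(\vy',\vq^\star(\vy'))-\cH(\vy,\vq^\star(\vy'))\leq H(\vy')-H(\vy)\leq\cH(\vy',\vq^\star(\vy))-\cH(\vy,\vq^\star(\vy))
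\end{equation*}
show that $H$ is differentiable, with Lipschitz gradient $\nabla_{\vy}\cH(\vy,\vq^\star(\vy))$. At $\vx=(\vy,\vq^\star(\vy))$ we have $\nabla\cH=(\nabla H,0)$ and $\dot{\vx}=(\mF(\vy),\dot{\vq})$, where $\mF$ is the vector field of (\ref{eq:two}). So (\ref{eq:extended strict}) implies (\ref{eq:strict}).

If the $L_j$ are analytic, the analytic inverse and implicit function theorems show that $A^*$, $B^*$, $\vq^\star$ and $H$ are analytic. If they are definable, so is $H$, since it is obtained from them by algebraic operations, affine substitutions, suprema and an infimum. The statement for dense models follows from (\ref{eq:reduction}).\qed

\section{Proof of Proposition~\ref{prop:closed}: closed form for the dense model}
\label{appendix:closed}
Write an eigenvalue of $\mW$ as $w=\theta w_+-(1-\theta)w_-$ with $\theta\in[0,1]$, and put $\rho=\theta w_++(1-\theta)w_-$.
\begin{enumerate}
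\item We have $2w_+w_-+(w_+-w_-)w=(w_++w_-)\rho$. So $\mS$ is well defined, and its corresponding eigenvalue is $(w_++w_-)/\rho>0$. On a dead ray $E$ is constant and $\mF$ is given by (\ref{eq:dead}).

\item Along a trajectory, $\vg(\vy)$, $\vv=\dot{\vy}$ and $H_0$ are locally Lipschitz in $t$. At almost every time $\vp=\frac d{dt}\vg(\vy)$ exists, and then $\dot{\vv}=\mW\vp-\vv$ and $\dot E=-\vv^\top\vp$. Passing to the limit in (\ref{eq:slope}) gives
\begin{equation*}
\mu\ell\|\vv\|^2+(\ell-\mu)\vv^\top\vp-\|\vp\|^2\geq0.
\end{equation*}
Adding $w_+w_-$ times this quantity to $\dot H_0=-\alpha\vv^\top\vp+\vv^\top\mS\dot{\vv}$, we obtain
\begin{equation}
\dot H_0\leq-(1-\kappa)\|\vv\|^2+(\vv-w_+\vp)^\top(\vv+w_-\vp)+\vv^\top\mS\dot{\vv}.\label{eq:split}
\end{equation}
Work in an orthonormal eigenbasis of $\mW$. For one coordinate put $e_+=v-w_+p$ and $e_-=v+w_-p$. Then
\begin{equation*}
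(w_++w_-)v=w_-e_++w_+e_-,\qquad\dot v=-\theta e_+-(1-\theta)e_-.
\end{equation*}
This coordinate contributes to the last two terms of (\ref{eq:split}) the amount
\begin{equation*}
e_+e_--\frac{(w_-e_++w_+e_-)(\theta e_++(1-\theta)e_-)}{\rho}=-\frac{\theta w_-e_+^2+(1-\theta)w_+e_-^2}{\rho}.
\end{equation*}
Since $\rho\leq\max(w_+,w_-)$ and $\theta e_+^2+(1-\theta)e_-^2\geq\dot v^2$, summation gives (\ref{eq:closed decay}).

\item Let $\kappa\leq1$ and let the trajectory have diameter $D<\infty$. By (\ref{eq:closed decay}), $\int_0^\infty\|\ddot{\vy}\|^2dt<\infty$. For each $T>0$,
\begin{equation*}
\|\vy(t+T)-\vy(t)-T\dot{\vy}(t)\|\leq T^{3/2}\left(\int_t^\infty\|\ddot{\vy}(s)\|^2ds\right)^{1/2}\longrightarrow0\quad\text{as }t\to\infty.
\end{equation*}
Hence $\limsup\|\dot{\vy}\|\leq D/T$ for every $T$, so $\dot{\vy}\to0$.

If $\vu$ is a bounded trajectory of (\ref{eq:modified}) with $\mR=\mI$, this applies to $\vy=\mW\vu+\vb$. Almost everywhere $\ddot{\vu}=-\dot{\vu}+\vp$ with $\|\vp\|\leq C\|\dot{\vy}\|$, so $\dot{\vu}\to0$ as well. In both cases all accumulation points are steady states.\qed
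\end{enumerate}

\section{Proof of Proposition~\ref{prop:sharp}: oscillations above the threshold}
\label{appendix:sharp}
The first two points rest on one observation. Let $\bs K=\operatorname{diag}(p,-m)$ with $p,m>0$, and suppose $\nu=pm\mu\ell>1$. Let $\mL_\vartheta$ be $\operatorname{diag}(\ell,-\mu)$ conjugated by a rotation through $\vartheta$. The product $\bs K\mL_\vartheta$ has determinant $\nu$. As $\vartheta$ goes from $0$ to $\pi/2$, its trace moves continuously from $p\ell+m\mu\geq2\sqrt\nu$ to $-(p\mu+m\ell)\leq-2\sqrt\nu$. So every complex number of modulus $\sqrt\nu$ is an eigenvalue for some $\vartheta$.

The modulus of $(1+i\omega\tau_1)(1+i\omega\tau_2)$ increases from $1$ to infinity with $\omega\geq0$. Hence there are $\omega>0$, $\vartheta$ and a complex vector $\vv\neq0$ such that
\begin{equation}
\bs K\mL_\vartheta\vv=(1+i\omega\tau_1)(1+i\omega\tau_2)\vv.\label{eq:resonance}
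\end{equation}
Now suppose $\vg_1(\vy_1)=\mL_1\vy_1$, and $\mxi\mL_1\mxi^\top$ has an invariant plane on which it equals $\bs K$ in an orthonormal basis. Extend $\mL_\vartheta$ by zero on the orthogonal complement, and take $L_2(\vy_2)=\frac12\vy_2^\top\mL_\vartheta\vy_2$, which lies in $\cS(\mu,\ell)$. By (\ref{eq:resonance}),
\begin{equation*}
\vy_1(t)=\operatorname{Re}\frac{e^{i\omega t}\mxi^\top\mL_\vartheta\vv}{1+i\omega\tau_1},\qquad\vy_2(t)=\operatorname{Re}\left(e^{i\omega t}\vv\right)
\end{equation*}
solves (\ref{eq:two}) with zero biases, and both components are periodic and non-constant.
\begin{enumerate}
\item Use (\ref{eq:reduction}) and the plane spanned by eigenvectors of $\mW$ for $w_+$ and $-w_-$. Then $p=w_+$, $m=w_-$ and $\nu=\kappa$.

\item Let $\mL_1$ equal $\operatorname{diag}(\ell_1,-\mu_1)$ on the first two right singular vectors of $\mxi$, and zero on their orthogonal complement. On the first two left singular vectors, $\mxi\mL_1\mxi^\top=\operatorname{diag}(s_1^2\ell_1,-s_2^2\mu_1)$. Apply the observation with $(\mu,\ell)=(\mu_2,\ell_2)$.

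\item Let $x_+$ be a boundary point of the nonempty closed set $\{\sigma'=\ell\}\neq\mathbb R$, let $\sigma'(x_-)=-\mu$, and put $\vy^\star=(x_+,x_-)$. For $|\eta|<w$ take
\begin{equation*}
\mW_\eta=\begin{pmatrix}\eta&\sqrt{w^2-\eta^2}\\\sqrt{w^2-\eta^2}&-\eta\end{pmatrix},\qquad\vb=\vy^\star-\mW_\eta\vg(\vy^\star).
\end{equation*}
The eigenvalues of $\mW_\eta$ are $\pm w$, so $\kappa=w^2\mu\ell>1$. The point $\vy^\star$ is steady, and the Jacobian there has trace $\eta(\ell+\mu)-2$ and determinant $\kappa+1-\eta(\ell+\mu)$.

Let $\eta_0=2/(\ell+\mu)$, which is at most $1/\sqrt{\mu\ell}<w$. At $\eta=\eta_0$ the Jacobian has eigenvalues $\pm i\sqrt{\kappa-1}$, so it has no real eigenvector. Use polar coordinates $(r,\vartheta)$ centered at $\vy^\star$. There is a disc $U$ about $\vy^\star$ such that, on $U\setminus\{\vy^\star\}$ and for all $\eta$ near $\eta_0$, the angular velocity $\dot\vartheta$ has a fixed sign and is bounded away from zero, and $|\dot r|\leq Cr$. In particular $\vy^\star$ is the only steady state in $U$. A trajectory that starts at a small radius $r_0$ makes a full turn inside $U$ and returns to its initial ray at some radius $r_1$. This arc and the radial segment between its ends bound a compact region $D_\eta\subset U$ with $\vy^\star$ in its interior.

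For $\eta=\eta_0$, the divergence of the vector field at $(y_1,y_2)$ is $\eta_0(\sigma'(y_1)-\sigma'(y_2))-2\leq0$. By the choice of $x_+$, it is negative at points arbitrarily close to $\vy^\star$. So the outward flux through the boundary of $D_{\eta_0}$ is negative. The arc carries no flux, so the field crosses the segment inwards, which means $r_1<r_0$.

By continuous dependence, $r_1<r_0$ still holds for the same starting point and $\eta$ slightly larger than $\eta_0$. Then $D_\eta$ is forward invariant. Its only steady state $\vy^\star$ is now a source, since the trace and determinant are positive, so no other trajectory accumulates at it. By the Poincar\'e--Bendixson theorem, a nonempty compact limit set of a planar $C^1$ flow that contains no steady state is a periodic orbit. Therefore every trajectory from $D_\eta\setminus\{\vy^\star\}$ approaches a non-constant periodic orbit.\qed
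\end{enumerate}

\end{document}
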